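\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\sK}{\mathsf K}
\newcommand{\bi}{\mathbf i}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Chaos Border of the $k$-Body Random-Interaction Model
for a Few Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed number $m$ of fermions in $\ell\to\infty$ orbitals,
with a GUE one-body hamiltonian of bandwidth of order one and a unitary
$k$-body random interaction of strength $u$, where $2\le k\le m$.
\AA berg's criterion places the onset of chaos at $u\sim\ell^{-k}$, the
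spacing of directly coupled states, rather than at the level spacing
$\ell^{-m}$. Fix $\alpha>0$. For every $m$ and $u\le\ell^{-k-\alpha}$,
we prove that the levels near a bulk energy are Poissonian, and that
their eigenstates are asymptotically Slater determinants. For $m<2k$,
which includes three particles with two-body forces, and
$\ell^{-k+\alpha}\le u\le\ell^{-k/2-\alpha}$, we prove that the levels
have Wigner-Dyson statistics and that the eigenstates are delocalized.
For $m\ge2k$ we prove this second statement only for a variant of the
model, in which each set of spectator particles has its own independent
interaction.
\end{abstract}

\newpage

\section{Introduction}

The $k$-body random-interaction model \cite{mf} describes $m$ fermions
in $\ell$ orbitals, with hamiltonian
\begin{equation}
H_k=\sum_{|K|=|K'|=k}V_{KK'}\,a_K^\dagger a_{K'} .
\label{hk}
\end{equation}
Here $a_K^\dagger$ is the ordered product of the creation operators of
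the orbitals in $K$, and $V$ is a GUE matrix with $\E|V_{KK'}|^2=u^2$.
Benet, Rupp, and Weidenm\"uller \cite{brw} argued that the spectral
statistics are Wigner-Dyson for $2k>m$ and Poissonian for
$\ell\gg m\gg k$. Srednicki \cite{sr} found a gap in the second argument.
He also stressed that it would give Poisson statistics for $H_1+H_2$
whatever the ratio of the two terms, although one expects interactions
to make the system chaotic.

This leaves the question of how strong the interaction must be.
According to \AA berg \cite{ab}, chaos sets in when $u$ exceeds the
spacing of the states to which a given Slater determinant is directly
coupled. The criterion was developed for a few particles in
\cite{ss,wpi} and tested numerically in \cite{js}. It is related to
localization in Fock space \cite{agkl}, and a much lower border has also
been proposed \cite{crit}. In this paper we prove the Poisson half of
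the criterion for every fixed $m$, and the other half for $m<2k$.

Fix $2\le k\le m$, and put $r=m-k$ and $N=\binom{\ell}{m}$. Let
\begin{equation}
H=H_1+H_k,\qquad H_1=\sum_{i,j}h_{ij}a_i^\dagger a_j ,
\end{equation}
where $h$ is an independent GUE matrix with $\E|h_{ij}|^2=1/\ell$.
We work in the eigenbasis of $h$, which does not change the law of $V$,
and label its eigenvalues $\epsilon_1,\dots,\epsilon_\ell$ in random
order. A configuration is an $m$-element set $x$ of orbitals, and its
Slater determinant $|x\rangle$ has energy $E_x=\sum_{i\in x}\epsilon_i$.
Let $\rho_j$ be the $j$-fold convolution of the semicircle density on
$[-2,2]$. For fixed $|E|<2m$ we study the point process
\begin{equation}
\Xi_E=\sum_{\lambda\in{\rm spec}\,H}\delta_{N\rho_m(E)(\lambda-E)} .
\end{equation}
We also consider the {\it decorrelated model}, in which $H_k$ is replaced by
\begin{equation}
\sum_{|R|=r}\ \sum_{K,K'}V^R_{KK'}\,a_K^\dagger|R\rangle\langle R|a_{K'}
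\label{dec}
\end{equation}
with independent copies $V^R$ of $V$. Setting every $V^R=V$ gives back
eq.~(\ref{hk}).

\begin{theorem}
Let $\alpha>0$ and $u\le\ell^{-k-\alpha}$. In either model, as
$\ell\to\infty$, $\Xi_E$ converges in distribution to the Poisson process
of intensity one. For each fixed $C$, with probability tending to one,
every normalized eigenvector $\psi$ with $|\lambda-E|\le C/N$ has
$\max_x|\langle x|\psi\rangle|=1-o(1)$.
\end{theorem}

\begin{theorem}
Let $\alpha>0$ and $\ell^{-k+\alpha}\le u\le\ell^{-k/2-\alpha}$, and put
$\Gamma=u^2\ell^k/k!$. Consider either the model of eq.~(\ref{hk}) with
$m<2k$, or the decorrelated model with any $m$. Then $\Xi_E$ converges in
distribution to the determinantal process with kernel
$\sin\pi(s-s')/\pi(s-s')$. For each $\zeta>0$, with probability tending
to one, every normalized eigenvector with $|\lambda|\le2m-\zeta$ has
\begin{equation}
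\max_x|\langle x|\psi\rangle|^2\le\ell^\zeta/(N\Gamma).
\label{deloc}
\end{equation}
\end{theorem}

Up to constants, $\Gamma$ is the golden-rule width and $N\Gamma$ is the
number of configurations in the energy shell. The upper limit on $u$ says
that $\Gamma$ is small compared with the bandwidth. For three particles
with two-body forces the transition is therefore at $u=\ell^{-2+o(1)}$,
or $v_{02}/v_{01}=\ell^{-3/2+o(1)}$ in the notation of \cite{sr}, while
the level spacing is of order $\ell^{-3}$.

The closest rigorous results concern the Rosenzweig--Porter model, which
is the analogue of $k=m$ \cite{lsy,sw1,sw2,ceh}, and a model of coupled
random blocks \cite{syy}. For $k<m$ the interaction is sparse, and its
entries are repeated. Moreover, the $N$ unperturbed energies depend on
only $\ell$ variables. This last difficulty also occurs in multiparticle
Anderson localization \cite{aw}, where the connectivity is bounded. For
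the related SYK model a local law is known \cite{bc}. We know of no
earlier proof of a transition from Poisson to Wigner-Dyson statistics
with $k<m$.

Both proofs reach the level spacing in a bounded number of steps, and
spend a fresh part of the randomness at each step. Below the border we
eliminate nonresonant blocks, in the tradition of \cite{fs,imv}. Above it
we use flow along characteristics, as in \cite{sw2,yy}, together with
the idea from \cite{bbh} that a small covariance norm gives concentration
in operator norm. The main new point is Lemma~\ref{upd}: two norms that
measure how far the interaction is from a GUE matrix, within an energy
window, essentially do not grow when the window is narrowed.

In section~2 we state what we need about the unperturbed spectrum. In
section~3 we prove Theorem~1. Section~4 sets up the method for Theorem~2,
which is proved in section~5. Section~6 says what remains open. Two
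lemmas that involve only the one-body levels are proved in the Appendix.

\section{The unperturbed spectrum}

We may assume $\alpha\le1/8$. Constants $c,C>0$ are uniform for $E$ in
compact subsets of $(-2m,2m)$. An event holds {\it with overwhelming
probability\/} if its complement has probability $O(\ell^{-D})$ for every
$D$. We write $A\prec B$ if, for every $\zeta>0$, $|A|\le\ell^\zeta B$
with overwhelming probability. Bounds for fixed spectral parameters hold
for all of them simultaneously, by a union bound over a net of polynomial
size. When we condition on earlier randomness, we restrict it to an event
on which the $\prec$ bounds already proved hold with a factor
$\ell^{o(1)}$.

We write $\tr=N^{-1}\Tr$, $\|\cdot\|_p$ for the Schatten norm defined with
$\Tr$, and $s_j(z)=\int\rho_j(y)(y-z)^{-1}dy$. Since
$\hat\rho_1(t)=O(|t|^{-3/2})$, $s_j$ is Lipschitz in the closed upper
half-plane for $j\ge2$. For a tuple $\bi$ of orbitals, $\epsilon_\bi$ is
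the vector of its levels and $E_\bi$ is their sum.

\begin{lemma}\label{lev}
Fix $C_0$, and let $j\le m$. With overwhelming probability the following
hold for all choices of the parameters.

(a) The number of $j$-tuples with $E_\bi$ in an interval $I$ is
$\prec1+\ell^j|I|$. The same is true if one term of $E_\bi$ is doubled.

(b) Let $j\ge2$, $\ell^{-j+\alpha}\le\gamma\le\ell^{-\alpha}$,
$|z|\le C_0$, and $\im z\ge0$. Let $\psi,\nu$ be functions on
$\mathbb R^j$ with supremum and Lipschitz norms at most $C_0$, and with
$\im\nu\ge1/C_0$. Then
\[
\ell^{-j}\sum_\bi\frac{\psi(\epsilon_\bi)}{E_\bi-z-\gamma\nu(\epsilon_\bi)}
=\int\frac{\psi(y)\prod_b\rho_1(y_b)\,dy_b}{y_1+\dots+y_j-z-i0}+O(\ell^{-c}).
\]

(c) Let $\ell^{-k+\alpha}\le\gamma\le\ell^{-\alpha}$ and
$e\in[-C_0,C_0]$. The $\ell\times\ell$ matrix with $(p,p')$ entry
\[
\ell^{-k}\sum_{\bi}\im\frac1{\epsilon_p+\epsilon_{p'}+E_\bi-e-i\gamma}
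-\frac\pi\ell\,\rho_{k-1}(e-\epsilon_p-\epsilon_{p'}),
\]
where $\bi$ runs over $(k-1)$-tuples, has norm $O(\ell^{-c})$.
\end{lemma}

Summing (a) over dyadic intervals gives, for $\im w\ge\ell^{-m}$,
\begin{equation}
\sum_\bi|E_\bi-w|^{-1}\prec(\im w)^{-1}+\ell^j .
\label{count}
\end{equation}
In particular, terms with a repeated or a prescribed index contribute
$\prec\ell^{-\alpha}$ to (b), and to the row and column sums in (c). We
may therefore pass freely between tuples and sets.

\section{Analysis below the border}

In this section $A\lesssim B$ means $A\le\ell^{o(1)}B$, and we discard
finitely many events of probability $o(1)$.

We first provide some fresh randomness. The levels have joint density
$|\Psi|^2$, where $\Psi$ is the Slater determinant of the first $\ell$
rescaled Hermite functions, and $\|\nabla\Psi\|^2=\ell^3/4$. Translation
by $\xi\in\mathbb R^\ell$ changes this law by at most
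$\|\xi\cdot\nabla\Psi\|$ in total variation. We may thus add independent
centered Gaussians of standard deviation $\sigma_0=\ell^{-7/4}$ to the
levels, at a cost $O(\ell^{-1/4})$. Put
\[
L=\ell^{\alpha/100},\quad\sigma_j=\sigma_0L^{-j},\quad
w_j=\sigma_j\log\ell,\quad\kappa_j=\ell^{-\alpha/2+2j\zeta}.
\]
Define the bounded integer $J$ by $L^3\le N\sigma_J<L^4$, and fix
$\zeta>0$ so small that $\ell^\zeta<L$ and $\kappa_J\le\ell^{-\alpha/4}$.
Split the added vector into independent parts $\xi^{(0)},\dots,\xi^{(J)}$,
with variances $\sigma_j^2-\sigma_{j+1}^2$ for $j<J$ and $\sigma_J^2$ for
$j=J$. We may assume $|\xi^{(j)}|_\infty\le w_j/2$. Let $D(\xi)$ be
diagonal with entries $\sum_{i\in x}\xi_i$, and put
$H^{(j)}=H+\sum_{j'<j}D(\xi^{(j')})$.

\begin{lemma}\label{elim}
For each $j\le J$ there is a set $\cR_j$ of configurations, partitioned
into blocks of bounded size and chosen without reference to
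$\xi^{(j)},\dots,\xi^{(J)}$, with the following properties.

(i) For complex $\xi$ with $|\xi|_\infty\le w_j$, the restriction of
$H^{(j)}+D(\xi)-E$ to $\cR_j^c$ is invertible. The Schur complement on
$\cR_j$ is $B_j+D(\xi)+U_j(\xi)$, where $B_j$ is hermitian and block
diagonal. Entrywise $|U_j(\xi)|\le A_j$, where $A_j$ is symmetric, does not
depend on $\xi$, and has row sums at most $\kappa_jw_j$.

(ii) $|\cR_j|\lesssim N\sigma_j$. Each orbital belongs to
$\lesssim1+N\sigma_j/\ell$ members of $\cR_j$. The number of members in
blocks of size greater than one is $\lesssim\ell^{-\zeta}N\sigma_j$.

(iii) If $p_j$ is the centered Gaussian density of variance
$m\sigma_j^2$, then
\[
Y_j\equiv\sum_{\{x\}\ {\rm a\ block}}p_j(B_j(x,x))=N\rho_m(E)+o(N).
\]
\end{lemma}

\begin{proof}
For $j=0$ take $\cR_0=\{x:|E_x-E|\le2mw_0\}$, with blocks of size one and
$B_0(x,x)=E_x-E$. The interaction is bounded entrywise by
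$A(x,y)=\ell^{\alpha/4}u\,1_{|x\cap y|\ge r}$. By eq.~(\ref{count}),
\[
\sum_yA(x,y)\big/\max(|E_y-E|,w_0)\lesssim\ell^{-3\alpha/4}.
\]
The Neumann series for the Schur complement thus converges absolutely,
which gives (i). Lemma~\ref{lev}(a) gives (ii). For (iii), convolve $p_0$
with the Poisson kernel of width $\gamma=\ell^{-15/8}$. This changes
$p_0(s)$ by at most $C\gamma/(s^2+\sigma_0^2)$, and hence changes $Y_0$ by
$o(N)$. Now apply Lemma~\ref{lev}(b) to $m$-tuples.

Assume the lemma for $j$, and sample $\xi^{(j)}$. A block {\it survives\/}
if $B_j+D(\xi^{(j)})$ has an eigenvalue of modulus at most $2mw_{j+1}$ on
it. Let $\cR_{j+1}$ be the union of the survivors.

In a sequence of blocks, call a block {\it fresh\/} if each of its
configurations has an orbital that occurs in no earlier fresh block.
Condition on all of $\xi^{(j)}$ except its mean over these new orbitals.
That mean is Gaussian with standard deviation at least $c\sigma_j$, and
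every eigenvalue of the block increases with it at speed at least one.
So a fresh block survives with probability at most $C\log\ell/L$, given
what happens to the earlier fresh blocks. On the other hand, after $f$
fresh blocks there are at most $Cf^m$ blocks that are not fresh, since
each contains a configuration made from $Cf$ given orbitals. Expanding
high moments now shows that, for weights $a_b\ge0$ on the blocks,
\begin{equation}
\sum_{b\ {\rm survives}}a_b\prec L^{-1}\sum_ba_b+\max_ba_b .
\label{thin}
\end{equation}

Link two blocks if the sum of the entries of $A_j$ between them exceeds
$\ell^\zeta\kappa_jw_{j+1}$. Each block has at most $CL\ell^{-\zeta}$
links. The new blocks are the connected components of survivors. A
connected set of $p$ blocks can be ordered so that each is linked to an
earlier one, and then $f\ge cp^{1/m}$ of them are fresh. The expected
number of such surviving sequences with a given $f$ is at most
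$C_pN(\ell^{-\zeta}\log\ell)^{f-1}$. This tends to zero for a large fixed
$p$, so the new blocks have bounded size.

Let $B_{j+1}$ be the part of $B_j+D(\xi^{(j)})+U_j(\xi^{(j)})$ within the
new blocks, and let $|\xi|_\infty\le w_{j+1}$. There are three
contributions to $U_{j+1}(\xi)$. Within a new block, the Schwarz lemma
gives $|U_j(\xi^{(j)}+\xi)-U_j(\xi^{(j)})|\le CA_j/L$. Between new blocks
there are no links, so by eq.~(\ref{thin}) this part of $A_j$ has row sums
$\lesssim\ell^\zeta\kappa_jw_{j+1}$. Finally, on a block that did not
survive, $B_j+D(\xi^{(j)}+\xi)$ has inverse of norm at most $1/w_{j+1}$.
Eliminating these blocks gives a Neumann series of ratio $C\kappa_jL$,
with a symmetric majorant of row sums at most $C\kappa_j^2L^2w_{j+1}$.
This proves (i).

The first two bounds in (ii) follow from eq.~(\ref{thin}). A new block of
size greater than one contains either an old one, or two linked survivors
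of size one. Two distinct blocks of size one are both fresh, so the
expected number of such pairs is
$\lesssim N\sigma_j\cdot L\ell^{-\zeta}\cdot L^{-2}$. Markov's inequality
gives the third bound.

For (iii), sum $p_{j+1}$ over the entries of $B_j+D(\xi^{(j)})$ on the old
blocks of size one. The mean of this sum is $Y_j$. Terms with disjoint
configurations are independent, so its variance is
\[
\lesssim N\sigma_j(1+N\sigma_j/\ell)\,\sigma_{j+1}^{-2}=o(N^2).
\]
The sum differs from $Y_{j+1}$ in three ways. Blocks that did not survive
lie in the Gaussian tail. Those that joined larger blocks contribute
$\lesssim\ell^{-\zeta}N$. The shifts by $U_j$ contribute
$\lesssim N\kappa_jL$. All three are $o(N)$.
\end{proof}

We now prove Theorem~1. Sample $\xi^{(J)}$, and put
$B=B_J+D(\xi^{(J)})$. By (ii) and the monotonicity used above, the
probability that a block of size greater than one has an eigenvalue in
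$[-C/N,C/N]$ is $\lesssim\ell^{-\zeta}$.

For a finite union $I$ of bounded intervals and a block $\{x\}$, let $Z_x$
be the indicator of $N\rho_m(E)B(x,x)\in I$. By (ii) and (iii),
$\sum\E Z_x\to|I|$. The Chen--Stein bound \cite{agg} says that the total
variation distance of $\sum Z_x$ from the Poisson law of the same mean is
at most
\[
2\sum_{x\cap y\ne\emptyset}\bigl(\E Z_x\,\E Z_y+1_{x\ne y}\E Z_xZ_y\bigr)
\lesssim(N\sigma_J)^{-1}\to0 .
\]
So the rescaled eigenvalues of $B$ converge to the Poisson process.

Replacing $E$ by $E+\lambda$ amounts to subtracting $\lambda/m$ from every
$\xi_i$. By (i), for $|\lambda|\le w_J/2$ the number of negative
eigenvalues on $\cR_J^c$ is constant, and the Schur complement is
$B-\lambda+O(\kappa_Jw_J)$, where $\kappa_Jw_J=o(1/N)$. The number of
negative eigenvalues is additive under Schur complementation. Hence $\Xi_E$
has the same limit as the process of $B$.

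Finally, for a normalized eigenvector $\psi$ in the window, the weight
outside $\cR_J$ is at most $\|\partial_\lambda U_J\|\le C\kappa_J$. Its part
in $\cR_J$ obeys $\|(B-\lambda)\psi\|=o(1/N)$. The limiting process is
simple, so with probability tending to one this error is negligible
compared with the gaps of $B$ in the window. Thus $\psi$ is within $o(1)$
of a multiple of some $|x\rangle$. This proves Theorem~1.

\section{The method of weights}

Write the interaction as $\Gamma^{1/2}X$, where $X=\sum_ag_aA_a$ with
hermitian $A_a$ and independent standard Gaussians $g_a$. Let $X(t)$ be
the corresponding Brownian motion. We have
\begin{equation}
\cS[Y]\equiv\sum_aA_aYA_a=\sum_bB_b\Tr(B_bY),\qquad
B_b=\Bigl(\frac{k!}{\ell^k}\Bigr)^{1/2}\sum_Ka_K^\dagger\beta_ba_K .
\label{S}
\end{equation}
Here $(\beta_b)$ is an orthonormal basis of the hermitian matrices on the
$r$-particle space; in the decorrelated model it is a basis of the
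diagonal ones. Put $\cB=(B_b)$. Exchanging two indices in eq.~(\ref{S})
gives a form of the duality relation of \cite{brw},
\begin{equation}
\sum_aA_a\Tr(A_aY)=\sum_bB_bYB_b .
\label{dual}
\end{equation}

For hermitian $H_0$ with $\|H_0\|\le N$, and $1/N\le\eta\le10$, define the
weight $W=W(H_0,\eta)=((H_0-E)^2+\eta^2)^{-1/2}$ and the norms
\[
\|G\|_+=\|W^{-1/2}GW^{-1/2}\|,\qquad\|Y\|_-=\eta\|W^{1/2}YW^{1/2}\|.
\]
Their Schatten versions are $\|\cdot\|_{\pm,p}$. Note that
$\|Y\|_-\le\|Y\|$, that $|\tr G|\le\|G\|_+\tr W$, and that
$\|GYG'\|_+\le\eta^{-1}\|G\|_+\|Y\|_-\|G'\|_+$. We write
$\hat G=W^{-1/2}GW^{-1/2}$ for resolvents, and
$\hat C=\eta^{1/2}W^{1/2}CW^{1/2}$ for the $A_a$ and for the members of a
family $\cC=(C_b)$ of polynomially many hermitian matrices. Define
\begin{gather*}
\theta(\cC)=\bigl\|(\Tr\hat C_b\hat C_{b'})_{b,b'}\bigr\|,\qquad
\chi(\cC)=\Bigl\|\sum_b\hat C_b^2\Bigr\|,\\
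\Phi=\|\cS[W]\|_-+\tr W+\tr(W\cS[W]).
\end{gather*}
Eqs.~(\ref{S}) and (\ref{dual}) also hold with hats. By Cauchy--Schwarz
they give
\begin{equation}
\theta(\cB)\le\Phi,\qquad
\sum_a|\Tr\hat A_aY|^2\le\chi(\cB)\|Y\|_2^2 .
\label{cov}
\end{equation}
For $\Lambda\ge2$, call a matrix $Z$ {\it $\Lambda$-admissible\/} if
$\|Z-E\|\le\Lambda\eta$ and $\im Z\ge\eta/\Lambda$.

\begin{lemma}\label{apr}
Let $H'=H_0+Y$ with $\|Y\|_-\le\eta/2$. Then
$\|(H'-E-iy)^{-1}\|_+\le2$ for $y\ge\eta$. If $Y$ is hermitian, then
$\|(H'-Z)^{-1}\|_+\le C\Lambda^3$ for $\Lambda$-admissible $Z$. Moreover,
for $\eta'\le\eta$ the weight $W'=W(H',\eta')$ obeys
\begin{align}
\eta'W'&\le C\log\ell\cdot\eta W,\label{outer}\\
W'&\le C\log\ell\cdot W+C\int_{\eta'}^\eta\im(H'-E-iy)^{-1}\frac{dy}y .
\label{inner}
\end{align}
\end{lemma}

\begin{proof}
The first bound is a Neumann series. For the second, put
$G=(H'-Z)^{-1}$, $G_0=(H'-E-i\eta)^{-1}$, and $\Delta=Z-E-i\eta$. Use
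$G=G_0+G_0(\Delta+\Delta G\Delta)G_0$ and $\|G\|\le\Lambda/\eta$.
Next, $W'\le C\int_{\eta'}^\infty\im(H'-E-iy)^{-1}dy/y$. The first bound
controls $\eta\le y\le N^2$, and the rest is at most $N^{-2}\le CW$. This
gives eq.~(\ref{inner}). Eq.~(\ref{outer}) follows from the case
$\eta'=\eta$, since $\eta'W'$ increases with $\eta'$.
\end{proof}

For the rest of this section $H_0$ is deterministic, $\Phi\prec1$, and
$H'=H_0+X(t)$ with $t\le\ell^{-\zeta}\eta$ for a fixed $\zeta>0$. We use
the following inequality for a matrix function $F$ of the $g_a$: for
$p\ge2$,
\begin{equation}
\E\|F-\E F\|_p^p\le C_p\,\E\Bigl\|\sum_a(\partial_aF^*\partial_aF
+\partial_aF\,\partial_aF^*)\Bigr\|_{p/2}^{p/2}.
\label{poin}
\end{equation}
It combines the Maurey--Pisier inequality \cite{pis} with the
noncommutative Khintchine inequality (see \cite{px}). Taking $p$ large
turns it into a $\prec$ bound in operator norm. In particular
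$\|X(t)\|_-\prec(t\eta)^{1/2}$, so Lemma~\ref{apr} applies with
overwhelming probability. The exceptional event does not affect
expectations, because our resolvents are polynomially bounded.

\begin{lemma}\label{con}
Let $G$ and $G'$ be resolvents $(H'-Z)^{-1}$ at deterministic
$\Lambda$-admissible points, or their adjoints, or $W$, with
$\Lambda\le N^C$. Each of
\[
\sum_b\hat C_b\Tr(\hat C_b\hat G),\qquad\sum_b\hat C_b\hat G\hat C_b,\qquad
(\Tr\hat C_b\hat G\hat C_{b'}\hat G')_{b,b'}
\]
obeys $\|F-\E F\|\prec\Lambda^9(\chi(\cB)\theta(\cC)\chi(\cC))^{1/2}$.
For deterministic $Y\ge0$,
$|\Tr Y(G-\E G)|\prec\Lambda^6\chi(\cB)^{1/2}\Tr YW$.
\end{lemma}

\begin{proof}
For a resolvent, $\partial_a\hat G=-(t/\eta)^{1/2}\hat G\hat A_a\hat G$.
Let $v$ be a unit vector and $(e_j)$ the standard basis. The contribution
of $\partial_a\hat G$ to $\langle e_j,\partial_aF\,v\rangle$ is
$-(t/\eta)^{1/2}\Tr(\hat A_a\hat GY_j\hat G)$, where in the three cases
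\[
Y_j=\sum_b\langle e_j,\hat C_bv\rangle\hat C_b,\qquad
Y_j=\sum_b\hat C_bve_j^*\hat C_b,\qquad
Y_j=\sum_bv_b\hat C_b\hat G'\hat C_j .
\]
In each case
$\sum_j\|Y_j\|_2^2\le\max(1,\|G'\|_+^2)\,\theta(\cC)\chi(\cC)$. The
derivative of $\hat G'$, and that of $F^*$, have the same form. Now use
eqs.~(\ref{cov}) and (\ref{poin}). The scalar bound follows in the same
way from $\|W^{1/2}YW^{1/2}\|_2\le\Tr YW$.
\end{proof}

\begin{lemma}\label{upd}
Let $\mu$ be deterministic with $\|\mu\|\le C$ and $\im\mu\ge0$. Let
$\tau'\le\eta'\le\eta$, and put $G(iy)=(H'-E-\tau'\mu-iy)^{-1}$. Suppose
that $(\eta/\eta')^{20}\chi(\cB)\le1$, and that $\|\E G(iy)\|_+\le Q$ for
$\eta'\le y\le\eta$, where $Q\ge1$. Then the quantities defined by
$W'=W(H',\eta')$ obey
\[
\Phi'\prec Q^2,\qquad
\theta'(\cC)+\chi'(\cC)\prec Q(\theta(\cC)+\chi(\cC)),\qquad
W'_{xx}\prec QW_{xx}.
\]
\end{lemma}

\begin{proof}
Let $G^0=(H'-E-iy)^{-1}$ and $G=G(iy)$. Since $G^0=G(1-\tau'\mu G^0)$,
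\begin{equation}
\im G^0=yG^0G^{0*}\le CyGG^*\le C\im G .
\label{harn}
\end{equation}
Apply to eq.~(\ref{inner}) the positive maps that send $Y$ to $\cS[Y]$,
$\sum_bC_bYC_b$, $(\eta\Tr C_bYC_{b'}W)_{b,b'}$, $\tr Y$, and $Y_{xx}$. By
Lemma~\ref{con} we may replace $\im G$ by its mean, which is at most $QW$.
This gives
\begin{gather*}
\|\cS[W']\|_-+\tr W'\prec Q,\qquad W'_{xx}\prec QW_{xx},\\
\Bigl\|\sum_bC_bW'C_b\Bigr\|_-+\eta\|(\Tr C_bW'C_{b'}W)_{b,b'}\|
\prec Q(\theta(\cC)+\chi(\cC)).
\end{gather*}
The remaining old weight enters only as $\eta W$, and eq.~(\ref{outer})
replaces it by $\eta'W'$.

It remains to bound $\tr(W'\cS[W'])$. We have $\im G^0=yW(H',y)^2$. So for
$Y\ge0$, eq.~(\ref{outer}) gives $\tr(Y\im G^0)\prec\|Y\|_-\tr W'$, and
hence $\tr W'Y\prec\tr WY+Q\|Y\|_-$. Use this with $Y=\cS[W']$, and then
with $Y=\cS[W]$.
\end{proof}

\section{Analysis above the border}

We condition on levels that satisfy Lemma~\ref{lev} and
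$\max|\epsilon_i|\le2+o(1)$. We need only
$\ell^{-k+\alpha}\le\Gamma\le\ell^{-\alpha}$, which the hypothesis of
Theorem~2 implies with room to spare.

\subsection{The golden-rule scale}

Define the diagonal matrices
\[
\mu^0_x=\sum_{R\subset x,\ |R|=r}s_k(E-E_R),\qquad
\mu_x=\re\mu^0_x+i\max(\im\mu^0_x,c_0).
\]
If $E_x$ is close to $E$, choose $x\setminus R$ to contain the highest and
the lowest level of $x$. Then $E-E_R$ is bounded away from $\pm2k$. So we
can fix $c_0>0$ such that $\mu_x=\mu_x^0$ when $|E_x-E|\le c$. Put
\[
H_{(\tau)}=H_1+X(\Gamma-\tau),\qquad
G_\tau(w)=(H_{(\tau)}-E-\tau\mu-w)^{-1}.
\]
Then $H_{(0)}$ has the law of $H$, and $M(w)=G_\Gamma(w)$ is diagonal.

Let $L_0=\ell^{\delta_0}$, $\tau_0=\Gamma/L_0$, and $t=\Gamma-\tau_0$. Call
a quantity {\it negligible\/} if it is $O(L_0^C\ell^{-c})$, with $c,C$
independent of $\delta_0$. We fix $\delta_0>0$ so small that the finitely
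many negligible quantities below are at most $L_0^{-2}$. Let
$|w|\le L_0\Gamma$ and $\im w\ge-c_0\tau_0/2$. By Lemma~\ref{lev}(b),
\begin{equation}
\|\cS[M(w)]-\mu^0\|\quad{\rm and}\quad\tr M(w)-s_m(E)
\quad\hbox{are negligible.}
\label{flat}
\end{equation}

We use $W=W(H_1,\eta)$ with $\eta=\ell^\zeta\Gamma$, where $\zeta>0$ is
arbitrarily small. Eq.~(\ref{count}) gives $\|\cS[W]\|+\Phi\prec1$. In
the model of eq.~(\ref{hk}), duality shows that $\sum B_bWB_b$ is
diagonal, with entries $k!\ell^{-k}\sum_{K\subset x}\sum_{y\supset K}W_{yy}$.
Hence
\begin{equation}
\chi(\cB)\prec(\ell^k\Gamma)^{-1}+\ell^{m-2k}.
\label{chi}
\end{equation}
In the decorrelated model $\sum B_bWB_b\le C\ell^{-k}W$, and the last term
is absent. So $\chi(\cB)$ is negligible. This is the only use of $m<2k$.

\medskip\noindent{\it One resolvent.}
Let $G=G_{\tau_0}(w)$ and $M=M(w)$. We claim that
\begin{equation}
\|\E G-M\|_+\quad\hbox{is negligible.}
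\label{one}
\end{equation}
The matrix $v_1=\E G$ is diagonal, by invariance under changes of phase of
the orbitals. Put $v_2=M$ and $\Sigma_i=E+\tau_0\mu+w+t\cS[v_i]$. Gaussian
integration by parts and the definition of $M$ give
\[
(H_1-\Sigma_1)v_1=1+t\,\E\bigl(\cS[G-v_1]G\bigr),\qquad
(H_1-\Sigma_2)v_2=1+t(\mu-\cS[M])M .
\]
The last terms have negligible entries. For the first, use
Lemma~\ref{con}. For the second, use eq.~(\ref{flat}), and
$t|M_{xx}|\le C\Gamma$ where $\mu_x\ne\mu^0_x$.

Thus $\bar v_i=(H_1-\Sigma_i)^{-1}$ equals $v_i$ up to a negligible
relative error. Since $|v_i|\le L_0^CW$, we may replace $v_i$ by $\bar v_i$
in $\Sigma_i/\Gamma$. Let $d$ be the largest entry of
$|\Sigma_1-\Sigma_2|/(\im\Sigma_1\im\Sigma_2)^{1/2}$. Then
$|\bar v_1-\bar v_2|\le d(\im\bar v_1\im\bar v_2)^{1/2}$. Also
$t\cS[\im\bar v_i]\le(1-L_0^{-C})\im\Sigma_i$, because
$\im(\tau_0\mu+w)\ge c_0\tau_0/2$. Cauchy--Schwarz gives
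$d\le(1-L_0^{-C})d$ up to a negligible error; this is the usual
contraction in the hyperbolic metric. So $d$ is negligible, and
eq.~(\ref{one}) follows.

Since $\|\mu-\mu^0\|_-\le C\eta$, Lemma~\ref{con} now shows that
\begin{equation}
\|\cS[G]-\mu\|_-\quad{\rm and}\quad\tr G-s_m(E)
\quad\hbox{are negligible,}
\label{start}
\end{equation}
with overwhelming probability.

\medskip\noindent{\it Two resolvents.}
Put $\cL(Y,Y')=(t\Tr B_bYB_{b'}Y')_{b,b'}$, so that
$\|\cL(Y,Y')\|\le\Phi\|Y\|_+\|Y'\|_+$. We identify its vectors with matrices
on the $r$-particle space. The next lemma says that collisions mix the
energy shell.

\begin{lemma}\label{gap}
The matrix $T_0=\cL(|M(0)|,|M(0)|)$ has norm at most $1-1/(2L_0)$. It has
a real diagonal unit eigenvector $f$, with $\Tr f\ge c\ell^{r/2}$, such
that $T_0\le1-c$ on $f^\perp$.
\end{lemma}

Let each of $G_1,G_2$ be $G_{\tau_0}(iy)$ or its adjoint, for two values
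of $y\in[0,\eta]$. Let $M_i$ and $\mu_i$ be the corresponding $M(iy)$ and
$\mu$, or their adjoints. Integration by parts gives
\[
\E\,G_1BG_2=M_1B\,\E G_2+tM_1\E\bigl((\cS[G_1]-\mu_1)G_1BG_2
+\cS[G_1BG_2]G_2\bigr).
\]
Put $T=\cL(M_1,M_2)$. The last term contributes
$\E\,\cL(M_1,G_2)\cL(G_1,G_2)$ to $\E\cL(G_1,G_2)$. By Lemma~\ref{con} and
eqs.~(\ref{one}) and (\ref{start}), $\cL=\cL(G_1,G_2)$ therefore obeys
$\cL=T+T\cL$ up to a negligible error. The $M_i$ are diagonal with
$|M_i|\le|M(0)|$, so $\re T\le T_0$. Hence $1+\cL=(1-T)^{-1}$ up to a
negligible error, and
\[
0\le\re(1-T)^{-1}\le(1-\re T)^{-1}\le(1-T_0)^{-1}.
\]
Combining the four choices of adjoints, we find
\[
\cL\bigl(\im G_{\tau_0}(iy),\im G_{\tau_0}(iy')\bigr)\le(1-T_0)^{-1}.
\]
If either argument is replaced by $W$, the norm is $\prec\ell^{\zeta}$, by
Lemma~\ref{con} and eq.~(\ref{one}).

Choose the basis $(\beta_b)$ to begin with $f$, and let $\cB_\perp$ be
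$\cB$ without its first member. Let $W'=W(H_{(\tau_0)},\eta')$ with
$\tau_0\le\eta'\le L_0^{1/2}\tau_0$. We use eqs.~(\ref{inner}) and
(\ref{harn}) in $\cL(W',W')$, and Lemma~\ref{upd} with $Q=C\ell^\zeta$.
Since $\zeta$ is arbitrary,
\begin{equation}
\theta'(\cB_\perp)\prec\eta'/\Gamma\le L_0^{-1/2},\qquad
\Phi'\prec1,\qquad W'_{xx}\prec1/\Gamma .
\label{eth}
\end{equation}
Also $\chi'(\cB)$ is negligible, by eq.~(\ref{outer}).

\medskip\noindent{\it The GUE part of the interaction.}
Since $\sum_Ka_K^\dagger a_K=\binom mk$, we have
$N^{-1/2}1=\sum_bn_bB_b$ with $\sum n_b^2\le C$. By Lemma~\ref{gap},
$n_1\ge c$. Put
\[
g=n_1^{-2},\qquad\cS'[Y]=\cS[Y]-g\tr Y,\qquad
\mu'=\mu-g\,s_m(E),\qquad\kappa=L_0^{-1/4}.
\]
With $v_b=\Tr B_bY$ we have
\[
|\Tr Y^*\cS'[Y]|=\bigl||v|^2-g|n\cdot v|^2\bigr|
\le C(\kappa|v|^2+\kappa^{-1}|v_\perp|^2).
\]
Let $\cC$ be the union of $(C\kappa)^{1/2}\cB$ and
$(C/\kappa)^{1/2}\cB_\perp$. After an orthogonal rotation of $\cC$, which
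does not change $\theta$ or $\chi$,
\begin{equation}
\cS'[Y]=\sum_bt_bC_b\Tr(C_bY),\qquad-1\le t_b\le1 .
\label{Sprime}
\end{equation}
By eq.~(\ref{eth}), $\theta'(\cC)+\chi'(\cC)\prec\kappa$. The objects $g$
and $\cC$ are deterministic, and we keep them fixed from now on. For any
weight, eq.~(\ref{Sprime}) gives
\begin{equation}
\chi(\cB)\le g/(N\eta)+\chi(\cC).
\label{chib}
\end{equation}

\subsection{Descent to the level spacing}

Let $n_*=\ell^{\delta_1}$, with any fixed $\delta_1>0$ such that
$n_*^{100}\kappa\le1$. Put $\varepsilon=n_*^{-1/8}$, and fix $p\ge2$ with
$N^{1/p}\le n_*^{1/8}$. Then choose $L=\ell^\delta$, with $\delta>0$ so
small that $L^C(\varepsilon+\kappa^{2/p})\to0$ for all the absolute
exponents $C$ below.

\begin{lemma}\label{desc}
Let $\tau=\tau_0L^{-j}\ge n_*/N$. For $\tau\le\eta\le L\tau$,
$W=W(H_{(\tau)},\eta)$, $|w|\le L^2\tau$, and $\im w\ge-c_0\tau/2$,
\begin{gather}
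\Phi\prec1,\qquad\theta(\cC)+\chi(\cC)\prec\kappa,\qquad
W_{xx}\prec1/\Gamma,\label{h1}\\
|\tr G_\tau(w)-s_m(E)|\prec\varepsilon,\qquad
\|\cS'[G_\tau(w)]-\mu'\|_{-,p}\prec\varepsilon^2 .\label{h2}
\end{gather}
\end{lemma}

\begin{proof}
The case $j=0$ was proved above; eq.~(\ref{outer}) transfers
eq.~(\ref{start}) to the new weight. Assume the lemma at $\tau$, condition
on $H_{(\tau)}$, and put $\tau'=\tau/L$. Use the weight with
$\eta=\ell^\zeta\tau$, where $\zeta>0$ is arbitrarily small. By
eq.~(\ref{chib}), $\chi(\cB)\prec1/n_*$.

As a map from $\|\cdot\|_{+,q}$ to $\|\cdot\|_{-,q}$, $\cS'$ has norm at
most $\theta(\cC)$ for $q=2$. It has norm at most $C\Phi$ for $q=\infty$,
because $\cS$ is completely positive. By interpolation,
\begin{equation}
\|\cS'[Y]\|_{-,p}\prec\kappa^{2/p}\|Y\|_{+,p}.
\label{rt}
\end{equation}

Fix $w$ in the domain belonging to $\tau'$, and let
$|w_0-w|\le c_0\tau'/8$. For $0\le t\le\tau-\tau'$, with an independent
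increment $X(t)$, define
\[
F_t=(H_{(\tau)}+X(t)-E-(\tau-t)\mu-w_t)^{-1},\qquad
\dot w_t=-g\,(\E\tr F_t-s_m(E)).
\]
We run this deterministic equation while $|w_t-w_0|\le c_0\tau'/8$. The
spectral parameter is then $L^C$-admissible, and Lemma~\ref{con} gives
\begin{equation}
\|\cS[F_t-\E F_t]\|_{-,p}+N^{1/p}|\tr(F_t-\E F_t)|\prec\varepsilon^2 .
\label{fl}
\end{equation}
By the heat equation, $D_t=\E F_t-F_0$ obeys
\[
\dot D_t=\E\,F_t\bigl(\cS'[F_0]-\mu'+\cS'[D_t]+\cS[F_t-\E F_t]\bigr)F_t .
\]
Hence $\|\dot D_t\|_{+,p}\le\eta^{-1}L^C(\varepsilon^2
+\kappa^{2/p}\|D_t\|_{+,p})$. Gronwall's inequality and eq.~(\ref{rt}) give
\begin{equation}
\|D_t\|_{+,p}\le L^C\varepsilon^2,\qquad
\|\cS'[D_t]\|_{-,p}\le\varepsilon^2,\qquad|\tr D_t|\le\varepsilon .
\label{dt}
\end{equation}
Thus $|w_t-w_0|\prec\varepsilon\tau\ll\tau'$, and the solution exists up to
$t=\tau-\tau'$. By Brouwer's theorem we can choose $w_0$ so that it ends
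at $w$. Then the final $F_t$ is $G_{\tau'}(w)$, and eqs.~(\ref{fl}),
(\ref{dt}), and (\ref{outer}) prove eq.~(\ref{h2}) at $\tau'$.

If $w=iy$ with $0\le y\le\eta$, then $\|F_0\|_+\le C\ell^{3\zeta}$ by
Lemma~\ref{apr}. By eq.~(\ref{dt}), Lemma~\ref{upd} applies with
$Q=C\ell^{3\zeta}$. As $\zeta$ is arbitrary, this proves eq.~(\ref{h1}) at
$\tau'$. The number of steps is bounded.
\end{proof}

We draw two consequences. The first is the local law
\begin{equation}
|\tr(H-E-iy)^{-1}-s_m(E+iy)|\prec L^{-1/4},\qquad n_*^2/N\le y\le10 .
\label{law}
\end{equation}
For $y\ge L^{1/2}\tau$, use the weight with $\eta=L^{1/2}\tau$. Then
$\|H-H_{(\tau)}+\tau\mu\|_-\prec L^{-1/4}\eta$, so Lemma~\ref{apr} lets us
replace the resolvent by $G_\tau(iy)$. Eqs.~(\ref{h2}) and (\ref{start})
thus cover $y\le L_0\Gamma$. For larger $y$, compare with $H_1$ in the same
way, using $W(H_1,y)$, and apply Lemma~\ref{lev}(b).

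For the second, let $\tau$ be the last scale in Lemma~\ref{desc}, and put
$\eta=L\tau$ and $n=N\eta\le n_*^2$. If $|\lambda-E|\le\eta$, then by
eq.~(\ref{outer})
\[
|\langle x|\psi\rangle|^2\le2\eta\,W(H,\eta)_{xx}\prec n_*^2/(N\Gamma).
\]
A union bound over $E$ proves eq.~(\ref{deloc}), since $\delta_1$ is
arbitrary.

\subsection{The last increment}

Keep this $\tau$, $\eta$, and $n$. The matrix $H_{(\tau)}$ is our model
with $\Gamma-\tau$ in place of $\Gamma$. Applying eq.~(\ref{law}) to it,
with $\delta_1/4$ in place of $\delta_1$, shows that its Stieltjes transform
is $s_m+o(1)$ near $E$ down to height $n_*^{1/2}/N$. We condition on
$H_{(\tau)}$, and put $G_0=(H_{(\tau)}-E-i\eta)^{-1}$ and $\Omega=\eta W$.
Then $\|\Omega\|_2^2=n\im\tr G_0$ is of order $n$.

We first show that $\cS'[\re G_0]$ acts as a scalar. The positive form
\[
q(Y)=\sum_b|\Tr\hat B_bY|^2=\sum_a\Tr Y^*\hat A_aY\hat A_a
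\]
obeys $q(Y)\le n\Phi\|Y\|^2$ and $q(Y)\le\Phi\|Y\|_2^2$. If
$\Tr\Omega Y=0$, it also obeys $q(Y)\le\theta(\cC)\|Y\|_2^2$. Apply
Cauchy--Schwarz for $q$ to $\re\hat G_0$ and $Y$. It shows that
$\eta W^{1/2}\cS[\re G_0]W^{1/2}$ has Hilbert--Schmidt norm
$\prec n^{1/2}$, and that its part orthogonal to $\Omega$ has norm
$\prec(\kappa n)^{1/2}$. So there is a real number $b\prec1$ with
\begin{equation}
\|\cS'[\re G_0]-b\|_{-,2}\prec(\kappa n)^{1/2}.
\label{shift}
\end{equation}

Let $X_0$ be an independent $N\times N$ GUE matrix with entries of variance
$1/N$. For $0\le s\le1$ put
\[
Y_s=(s\tau)^{1/2}X+((1-s)g\tau)^{1/2}X_0-(1-s)\tau b .
\]
With overwhelming probability $\|Y_s\|_-\le\eta/2$. The bounds on $\tr W$
and $\tr(W\cS[W])$ give $\|Y_s\|_{-,2}\prec\eta n^{1/2}$.

Let $G=G(z)=(H_{(\tau)}+Y_s-E-z/N)^{-1}$ with $|z|\le C$. By
Lemma~\ref{apr}, $\|G\|_+\le\Lambda_z\equiv C(n/|\im z|)^3$. The resolvent
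identity, used with $G_0$ and with $G_0^*$, gives
$\|G-\re G_0\|_{+,2}\prec\Lambda_zn^{1/2}$. Also
$\|G^2\|_{+,2}\le C\Lambda_z^2n^{1/2}/\eta$. With eq.~(\ref{shift}) we obtain
\begin{align}
\tau\bigl|\tr G^2(\cS'[G]-b)\bigr|&\prec\Lambda_z^3\kappa^{1/2},\label{e1}\\
\tau N^{-2}\Bigl|\sum_{b'}t_{b'}\Tr G(z)^2C_{b'}G(z')^2C_{b'}\Bigr|
&\prec\Lambda_z^2\Lambda_{z'}^2\kappa .\label{e2}
\end{align}

For real $\varphi\in C_c^\infty$, the Helffer--Sj\"ostrand formula writes
\[
S_s\equiv\Tr\varphi\bigl(N(H_{(\tau)}+Y_s-E)\bigr)
=\frac1\pi\int\bar\partial\tilde\varphi(z)\,\tr G(z)\,d^2z ,
\]
with $\tilde\varphi$ compactly supported and
$|\bar\partial\tilde\varphi|\le C|\im z|^9$. Differentiate $\E e^{iS_s}$
in $s$ and integrate by parts. The terms with both Gaussian derivatives
on one resolvent combine with the shift to give eq.~(\ref{e1}). By
duality, those with one derivative on each of two resolvents give
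eq.~(\ref{e2}). Hence
$|\E e^{iS_1}-\E e^{iS_0}|\prec n^{12}\kappa^{1/2}\to0$.

It remains to treat $H_{(\tau)}+(g\tau)^{1/2}X_0$ at energy $E+\tau b$. We
use the theorem of Landon, Sosoe, and Yau
\cite[Theorem~2.2 and the remark following it]{lsy}. Let $H_0$ be
deterministic with $\|H_0\|\le N^C$. Suppose that its Stieltjes transform
$s_0$ obeys $c\le\im s_0(E'+iy)\le C$ for $|E'-E|\le a_2$ and
$a_1\le y\le10$, where $a_1\ge N^{-1+\sigma}$ and $a_2\le N^{-\sigma}$ for
some $\sigma>0$. Let $N^\sigma a_1\le t\le N^{-\sigma}a_2^2$. Then, at any
energy within $a_2/2$ of $E$, the local correlation functions of
$H_0+t^{1/2}X_0$ converge vaguely to those of the sine process. The
unfolding density is $\pi^{-1}\im s_t$, where $s_t$ is the unique solution
of $s_t(z)=s_0(z+ts_t(z))$ in the upper half-plane.

We take $a_1=n_*^{1/2}/N$, $a_2=N^{-1/4}$, and $t=g\tau$. By the local law
and Rouch\'e's theorem, $s_t(E+\tau b+i0)=s_m(E)+o(1)$. The sine process is
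determined by its correlation functions, so $\Xi_E$ converges to it. This
proves Theorem~2.

\section{Conclusions}

For fixed $m<2k$, the spectral statistics of $H_1+H_k$ change from Poisson
to Wigner-Dyson at $u=\ell^{-k+o(1)}$. On this scale of powers of $\ell$
there is a single transition. The eigenstates stop being Slater
determinants, spread over as many states as the energy shell contains, and
acquire level repulsion at the same exponent.

For $m\ge2k$ we have shown that the border cannot be lower than \AA berg's,
and that it is exactly \AA berg's in the decorrelated model. We have not
proved Wigner-Dyson statistics for the model of eq.~(\ref{hk}) in this
range, which contains the regime $m\gg k$ of \cite{brw,sr}. The obstacle
is the term $\ell^{m-2k}$ in eq.~(\ref{chi}), which comes from the
repetition of matrix elements. Logarithmic corrections to the border, and
particle numbers that grow with $\ell$, are also not covered.

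\section{Appendix}

\subsection{Proof of Lemma~\ref{lev}}

The levels form a determinantal process whose kernel $\mathcal K$ projects
onto the first $\ell$ rescaled Hermite functions. Put
$\varrho(y)=\mathcal K(y,y)/\ell$. We use the following standard facts
(see \cite{gt} for the rate). We have $\varrho\le C$ and
$\|\varrho-\rho_1\|_{L^1}\le\ell^{-c}$. At any fixed distance from
$[-2,2]$, $\varrho(y)\le e^{-c\ell y^2}$. By the Christoffel--Darboux
formula, $|\mathcal K(y,y')|\le C\min(\ell,\ell^{1/2}/|y-y'|)$.

By Hadamard's inequality, $p$ levels have joint density at most
$C_p\prod\varrho(y_i)$. Expand the $p$th moment of the number in (a), and
call a tuple new if it has an index that is absent from the earlier
tuples. If $f$ tuples are new, there are at most $C_p\ell^{jf}$ choices,
each with probability at most $C_p|I|^f$. This proves (a).

For (b) we first show that, for $|q|_\infty\le\ell^{1/2}$, bounded $w$, and
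$\im w\ge\gamma/C_0$,
\begin{equation}
\ell^{-j}\sum_\bi\frac{e^{iq\cdot\epsilon_\bi}}{E_\bi-w}
=i\int_0^\infty e^{itw}\prod_b\hat\rho_1(t-q_b)\,dt+O(\ell^{-c}).
\label{char}
\end{equation}
We prove (c) at the same time, with $j=k$, $q=0$, and $w=e+i\gamma$. Write
\[
(s-w)^{-1}=i\int_0^\infty e^{-it(s-w)}dt=f_{\rm lo}(s)+f_{\rm hi}(s),
\]
using a smooth cutoff between $t=4\ell$ and $t=5\ell$. Then
$|f_{\rm lo}|\le C\min(\ell,|s-w|^{-1})$ and $|f_{\rm hi}|\le C|s-w|^{-1}$.

\medskip\noindent{\it High frequencies.}
Given the other levels, $\epsilon_l$ has density $|\phi|^2$, where $\phi$
is a unit vector in the range of $\mathcal K$. The Hermite functions are
eigenfunctions of the Fourier transform, which takes position $y$ to
momentum $\ell y/2$. Hence for $|t|\ge3\ell$,
\begin{equation}
\Bigl|\int e^{ity}|\phi|^2dy\Bigr|
\le2\Bigl(\int_{|y|>|t|/\ell}\mathcal K(y,y)\,dy\Bigr)^{1/2}
\le Ce^{-ct^2/\ell}.
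\label{band}
\end{equation}
Discard the terms with repeated indices, using (a). What remains is a
constant times an average, over subsets $P$ of the orbitals, of sums
$\sum_{l\in P}Y_l$. Here $Y_l$ collects the terms whose first summation
index is $l$ and whose other indices (including $p,p'$ in (c)) are outside
$P$. By eq.~(\ref{band}), the $Y_l$ are martingale differences up to
exponentially small errors. By eq.~(\ref{count}), the absolute row and
column sums of each $Y_l$ are $\prec\ell^{-\alpha}$, and they are $\prec1$
after summing over $l$. So $\|\sum(Y_lY_l^*+Y_l^*Y_l)\|\prec\ell^{-\alpha}$.
For matrix martingale differences and $p\ge2$, Pisier and Xu \cite{px}
prove
\[
\E\Bigl\|\sum Y_l\Bigr\|_p^p\le
C_p\,\E\Bigl\|\sum(Y_lY_l^*+Y_l^*Y_l)\Bigr\|_{p/2}^{p/2}.
\]
Thus $f_{\rm hi}$ contributes $\prec\ell^{-\alpha/2}$, both to
eq.~(\ref{char}) and to (c). In the limiting integrals, the range
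$t\ge4\ell$ contributes $O(\ell^{-1/2})$.

\medskip\noindent{\it Low frequencies.}
We use the inequality of Pemantle and Peres \cite[Theorem~3.5]{pp}: if $F$
is a real $1$-Lipschitz function of the counting measure in total
variation, then
\[
\mathbb P(|F-\E F|\ge a)\le5e^{-a^2/16(a+2\ell)}.
\]
It gives $Z(t)\equiv\ell^{-1}\sum e^{-it\epsilon_p}=\hat\rho_1(t)+O(\ell^{-c})$
for $|t|\le6\ell$. Also, (a) and a Gaussian majorant give
\[
\int_0^{5\ell}\Bigl|\sum_pv_pe^{-it\epsilon_p}\Bigr|^2dt\prec\ell|v|^2 .
\]
In (c), the sum over $\bi$ produces $Z(t)^{k-1}$. Replacing this by
$\hat\rho_1(t)^{k-1}$ therefore costs $O(\ell^{-c})$ in operator norm. Since
$s_{k-1}$ is H\"older continuous, (c) follows.

For eq.~(\ref{char}) with $j=2$, consider the set on which all levels lie
in $[-3,3]$ and (a) holds for single levels with factor $\ell^\zeta$. On
this set the low-frequency sum has Lipschitz constant
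$C\ell^{-1+\zeta}\log\ell$. Extend it to a bounded Lipschitz function and
apply \cite{pp}. The sum is then within $O(\ell^{-1/3})$ of its mean. In
the mean, the diagonal terms give $O(\ell^{-1}\log\ell)$. The exchange term
gives $O(\ell^{-1/2}\log\ell)$, because
$\int\mathcal K(y,s-y)^2dy\le C\ell^{3/2}$. In the direct term we may
replace $\varrho$ by $\rho_1$. For $j>2$, apply the case $j=2$ to the first
two indices, and the estimate on $Z$ to the others. This proves
eq.~(\ref{char}).

\medskip\noindent{\it General $\psi$ and $\nu$.}
Extend $\psi$ and $\nu$ periodically from $[-3,3]^j$ by reflection. Replace
$\psi(y)/(s-z-\gamma\nu(y))$, as a function of $y$, by its Fej\'er mean of
degree $Q$. The error is at most $CQ^{-1/2}/|s-z-i\gamma|$, which is
controlled by eq.~(\ref{count}). Each Fourier coefficient is a bounded
average of functions $(s-w)^{-1}$ with $w=z+\gamma\nu(y')$, so
eq.~(\ref{char}) applies. Its main term has Lipschitz constant $CQ$ in $w$,
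so we may replace $w$ by $z$. We obtain (b) with the Fej\'er mean $\psi_Q$
on the right, and a further error $O(Q^j\ell^{-c}+Q^{j+1}\gamma)$.
Finally, the density of $\sum y_b$ under $(\psi_Q-\psi)\prod\rho_1$ is
$O(Q^{-1/2})$ and uniformly H\"older continuous. Its Stieltjes transform
is thus $O(Q^{-1/2}\log Q)$. Taking $Q$ to be a small power of $\ell$
proves (b).

\subsection{Proof of Lemma~\ref{gap}}

Write $M_x$ for the entries of $M(0)$. The matrix $T_0$ preserves the span
of the $|R\rangle\langle R'|$ with $R\setminus R'$ and $R'\setminus R$
fixed. On diagonal matrices it equals $(1-1/L_0)\sK$, where
\[
\sK(R,R')=\frac{k!}{\ell^k}\sum_{x\supset R\cup R'}\Gamma|M_x|^2,\qquad
\Gamma|M_x|^2=\frac{\im M_x}{\im\mu_x}.
\]
The matrix $\sK$ has the same nonzero eigenvalues as the positive map
$Y\mapsto\cS[\Gamma|M|^2Y]$ on diagonal $Y$. By eq.~(\ref{flat}), this map
sends $\im\mu\ge c_0$ to $\im\mu^0\le\im\mu$, up to a negligible error. So
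$\|\sK\|\le1+L_0^{-2}$.

Put $e_R=\pi\rho_k(E-E_R)$, so that $\im\mu_x^0=\sum_{R\subset x}e_R$.
Lemma~\ref{lev}(b) gives, entrywise,
\begin{equation}
\sK e=e+o(1),\qquad\sK1\le Ce+o(1).
\label{Ke}
\end{equation}
We now bound the second eigenvalue of $\sK$. We may assume $r\ge1$.

\medskip\noindent{\it Smoothing.}
We have $\Gamma|M_x|^2\ge c\im(E_x-E-i\Gamma)^{-1}$. Let $\sK_1$ be the
part of $\sK$ given by this lower bound on pairs with $|R\setminus R'|=1$.
On these pairs put
\[
\sK_2(R,R')=c_1\ell^{-1}\rho_{k-1}(E-E_{R\cup R'}),
\]
with the matching constant $c_1$. Lemma~\ref{lev}(c), applied for each value
of $R\cap R'$, gives $\|\sK_1-\sK_2\|=o(1)$. So it suffices to treat
$\sK'=\sK-\sK_1+\sK_2$, which is symmetric with nonnegative entries.

Let $\bar e=e+\sigma$, with a small fixed $\sigma>0$. Lemma~\ref{lev}(b) and
the semicircle law give $(\sK_1-\sK_2)\bar e=o(1)$ entrywise. By
eq.~(\ref{Ke}),
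\begin{equation}
\sK'\bar e\le(1+C\sigma)\bar e,\qquad
(\sK'\bar e)_R\le\tfrac23\bar e_R\quad{\rm if}\ e_R\le\sigma .
\label{sub}
\end{equation}

\medskip\noindent{\it Mixing.}
Let $\mathcal U$ consist of the $R$ whose levels are all within a small
fixed distance of $E/m$. We claim that there are $n$ and $c_2>0$,
independent of $\sigma$, such that for large $\ell$
\begin{equation}
\sK_2^n(R,R')\ge c_2\,\bar e_R\,\ell^{-r}\qquad
{\rm if}\ e_R\ge\sigma,\ R'\in\mathcal U .
\label{doe}
\end{equation}
A step of $\sK_2$ replaces one level of $R$. Put $\bar y=(E-E_R)/k$. As
$\ell\to\infty$, the total weight of the step is proportional to $e_R$. The
new level is distributed as one of $k$ semicircle variables conditioned to
have mean $\bar y$. For fixed $d>0$ it lies within $d$ of $\bar y$ with
probability at least $c(d)$. This is automatic for $\bar y$ near $\pm2$,
and follows from compactness elsewhere.

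Replace in this way the level $y$ of $R$ that is farthest from $\bar y$.
The new value of $\bar y$ is $((k-1)\bar y+y)/k+O(d)$. It is bounded away
from $\pm2$, since otherwise $\bar y$ and all levels of $R$ would be near
one edge, contrary to $|E|<2m$. So all later steps have weight bounded
below. The quantity
\[
\Delta=\sum_{i\in R}(\epsilon_i-E/m)^2+k(\bar y-E/m)^2\le r(y-\bar y)^2
\]
decreases by $(1-1/k)(y-\bar y)^2-O(d)\ge\Delta/(2r)-O(d)$. For small $d$
we thus reach $\mathcal U$ in a bounded number of steps. There the nonzero
entries of $\sK_2$ are at least $c/\ell$. In $r$ more steps we move to a
set in $\mathcal U$ disjoint from $R'$, and in $r$ further steps to $R'$.
This proves eq.~(\ref{doe}).

Subtract from $\sK'^n$ the rank-one matrix on the right of
eq.~(\ref{doe}). The remainder $P$ has nonnegative entries. By
eq.~(\ref{sub}),
\[
P\bar e\le((1+C\sigma)^n-c_3)\bar e,\qquad
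P^T\bar e\le(1+C\sigma)^n\bar e ,
\]
with $c_3>0$ independent of $\sigma$. For small $\sigma$, Schur's test gives
$\|P\|\le1-c$. So the second eigenvalue of $\sK$ is at most $1-c$. By
eq.~(\ref{Ke}) the top eigenvector is $f=e/|e|+o(1)$ in norm, and hence
$\Tr f\ge c\ell^{r/2}$.

\medskip\noindent{\it Off-diagonal sectors.}
Let $\beta$ lie in a sector with $R\setminus R'=I\ne\emptyset$ and
$R'\setminus R=I'$. Use $2|M_xM_{x'}|\le|M_x|^2+|M_{x'}|^2$. This bounds
$\langle\beta,T_0\beta\rangle$ by the mean of two forms
$\langle v,\sK v\rangle$, where $|v|=\|\beta\|_2$ and $v$ is supported on
the sets containing $I$, or on those containing $I'$. The vector $f$ has
norm $o(1)$ on either support. So both forms are at most
$(1-c)\|\beta\|_2^2$, which completes the proof.

\end{document}
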